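# Bistability Beyond the Synchronous Set in a Networked SIS Epidemic–Opinion Model with Higher-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the susceptible–infected–susceptible (SIS) model with higher-order transmission and signed opinion dynamics of Samadi, Caiza, Gracy, and Paré. They proved bistability for homogeneous networks, relative to a two-dimensional synchronous set. We obtain bistability conditions in the full state space and without homogeneity. On every network, an equilibrium is locally exponentially stable if all its infected fractions exceed $(3-\mu)/4$, where $\mu\in[0,1]$ is an explicit function of the rates. This threshold cannot be lowered for any $\mu$. It yields a bistability test in terms of the rates, the weighted degrees, and the pairwise reproduction number. Under a stronger condition on the rates and degrees, all solutions starting in an explicit region converge, whatever the initial opinions. In the homogeneous setting, and away from the opinion switching surfaces, we give necessary and sufficient conditions for exponential stability of the larger synchronous endemic equilibrium on a given undirected network, on all undirected networks, and on all directed networks.

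## I. Introduction

Networked SIS models describe infections that spread between communities without producing lasting immunity [2]. When transmission also occurs in groups, a stable healthy state can coexist with a stable endemic state [3]. Cisneros-Velarde and Bullo proved this for heterogeneous networks with constant rates [4, Theorem 5.1]. Their stable endemic equilibrium has infected fraction at least $1/2$ in every community subject to higher-order exposure.

The rates, however, respond to how seriously a community takes the outbreak. She, Liu, Sundaram, and Paré [5] coupled pairwise SIS spreading to signed opinion dynamics of the type in [6], and a discrete-time pairwise model is analyzed in [7]. Behavioral feedback can destabilize a uniform endemic state on a regular network [8], and it can suppress higher-order bistability [9]. Infection acts as an activator and concern as an inhibitor, so the stability problem is related to Turing instabilities on multiplex and directed networks [10]–[12].

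Samadi, Caiza, Gracy, and Paré [1] combined the frameworks of [4] and [5] in the higher-order-interaction susceptible–infected–opinion–susceptible (HOI-SIOS) model. Their bistability theorem [1, Theorem 2], the closest earlier result, requires identical rates and weighted degrees in all communities. It also allows only perturbations that are identical in all communities, and transverse stability is left open. The main contributions of the present paper are the following.

1. For arbitrary rates and networks, every equilibrium whose infected fractions all exceed $x_c=(3-\mu)/4$ is locally exponentially stable, and each opinion sign pattern carries at most one such equilibrium (Theorem 1). The constant $\mu\in[0,1]$ is defined in (1). The stability threshold is sharp for every $\mu$ (Proposition 1).
2. We give an explicit sufficient condition for bistability of the heterogeneous model in the full state space (Theorem 2). Under a stronger condition on the rates and degrees, we prove convergence from an explicit set of initial states, despite the opinion switching (Theorem 3).
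3. In the homogeneous setting of [1], with the larger endemic level different from $1/2$, we find exact conditions for exponential stability on a given undirected network, on all undirected networks, and on all networks (Theorem 4). The hypotheses of [1, Theorem 2] turn out not to imply stability in the full state space.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf 0$, $\mathbf 1$, $I$ for the zero vector, the all-ones vector, and the identity. Inequalities, absolute values, and scalar functions act componentwise, and $v\gg w$ means $v_i>w_i$ for all $i$. The spectral radius is $\rho(\cdot)$, and $Q\succ0$ means that $Q$ is symmetric positive definite. We set $\operatorname{sgn}_m(z)=1$ for $z\ge0$ and $\operatorname{sgn}_m(z)=-1$ for $z<0$. A *sign matrix* is a matrix $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_i=\pm1$. Unless stated otherwise, stability refers to the full state space.

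## II. Model Formulation

We use the model of [1]. Community $i\in[n]$ has an infected fraction $x_i\in[0,1]$ and an opinion $o_i\in[-0.5,0.5]$, and $o'=o+0.5\cdot\mathbf 1$. Pairwise exposure is given by $A=[a_{ij}]$, and the higher-order exposure of community $i$ by $B_i=[b_{ijk}]$. The weighted degrees are $a_i=[A\mathbf 1]_i$ and $b_i=\mathbf 1^\top B_i\mathbf 1$. The unsigned opinion graph has weights $\bar a_{ij}$, degrees $\bar d_i=\sum_j\bar a_{ij}$, and Laplacian $L$.

### A. Opinion-Dependent Rates

At a shifted opinion $\eta\in[0,1]$, the recovery and transmission rates are

$$d_i(\eta)=\gamma^{\min}+(\gamma_i-\gamma^{\min})\eta,\qquad \tilde\beta_{iq}(\eta)=\beta_{iq}-(\beta_{iq}-\beta_q^{\min})\eta,\quad q\in\{1,2\},$$

and the infection pressure is

$$y_i(x,\eta)=\tilde\beta_{i1}(\eta)[Ax]_i+\tilde\beta_{i2}(\eta)\,x^\top B_ix .$$

**Assumption 1.** For all $i$ and $q$, $\gamma_i\ge\gamma^{\min}>0$ and $\beta_{iq}\ge\beta_q^{\min}\ge0$.

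**Assumption 2.** The matrices $A$ and $B_i$ are nonnegative, and $\bar a_{ij}=\bar a_{ji}\ge0$.

These are the standing assumptions of [1], and they hold throughout. No connectivity is required. The epidemic network is called *undirected* if $A=A^\top$ and $b_{ijk}$ is invariant under permutations of its indices.

Let $\mu$ be the largest number in $[0,1]$ such that

$$\mu^2\gamma_i\beta_{iq}\le\gamma^{\min}\beta_q^{\min}\qquad\text{for all } i\in[n],\ q\in\{1,2\}.\tag{1}$$

Thus full concern leaves at least a fraction $\mu^2$ of each transmission-to-recovery ratio. Opinion-independent rates give $\mu=1$. Define

$$\kappa=\frac{1-\mu}{1+\mu},\qquad x_c=\frac{3-\mu}{4}.$$

Then $1/2\le x_c\le1/(1+\mu)$, and

$$\ell>x_c\iff 2(1-\ell)(1+\kappa)<1,\qquad \ell>\frac1{1+\mu}\iff 2(1-\ell)+\kappa<1.\tag{2}$$

### B. Coupled HOI-SIOS Dynamics

With $\Phi(o)=\operatorname{diag}(\operatorname{sgn}_m(o_i))$, the dynamics are

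$$\dot x_i=-d_i(o_i')x_i+(1-x_i)\,y_i(x,o_i'),\tag{3a}$$

$$\dot o=x-0.5\cdot\mathbf 1-\big(I+\Phi(o)L\Phi(o)\big)o.\tag{3b}$$

Componentwise, (3b) reads

$$\dot o_i=x_i-0.5-(1+\bar d_i)o_i+\operatorname{sgn}_m(o_i)\sum_j\bar a_{ij}|o_j|.\tag{4}$$

As in [1], a solution is absolutely continuous and satisfies (3) almost everywhere. It need not be unique at the switching surfaces $\{o_i=0\}$. The state space $[0,1]^n\times[-0.5,0.5]^n$ is positively invariant [1, Lemma 1]. An equilibrium is *endemic* if $x\gg\mathbf 0$. By [1, Proposition 1], the healthy equilibrium $z^h=(\mathbf 0,-0.5\cdot\mathbf 1)$ is locally exponentially stable if

$$\mathcal R_{\max}:=\rho\big(\operatorname{diag}(\beta_{i1})A\big)/\gamma^{\min}<1 .$$

Put $h_i=y_i/(d_i+y_i)\in[0,1)$. This function is nondecreasing in $x$ and nonincreasing in $\eta$, and (3a) becomes

$$\dot x_i=(d_i+y_i)\big(h_i(x,o_i')-x_i\big).\tag{5}$$

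For $\xi\in(0,1]$, the difference $h_i(\xi\mathbf 1,\eta)-\xi$ has the sign of

$$\psi_i(\xi,\eta)=-d_i(\eta)+(1-\xi)\big(a_i\tilde\beta_{i1}(\eta)+b_i\tilde\beta_{i2}(\eta)\xi\big).$$

In particular, for $s\in(0,1)$, the state $z(s):=(s\mathbf 1,(s-0.5)\mathbf 1)$ is an equilibrium exactly when $\psi_i(s,s)=0$ for all $i$.

**Definition 1 (Fixed sign pattern).** For a sign matrix $\Sigma$, the *$\Sigma$-system* is the smooth system obtained from (3) by replacing $\Phi(o)$ with $\Sigma$.

We use the gauge transformation of [5], [6] in the form $R(v)=0.5\cdot\mathbf 1+\Sigma(v-0.5\cdot\mathbf 1)$. This involution replaces $v_i$ by $1-v_i$ when $\sigma_i=-1$. Since $L\mathbf 1=\mathbf 0$, the opinions of the $\Sigma$-system satisfy

$$\tfrac{d}{dt}R(o')=R(x)-(I+L)R(o').\tag{6}$$

The matrices $e^{-t(I+L)}$ are nonnegative for $t\ge0$. Hence

$$G:=(I+L)^{-1}=\int_0^\infty e^{-t(I+L)}\,dt$$

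is nonnegative, and $G\mathbf 1=\mathbf 1$. The equilibria of the $\Sigma$-system are the solutions of

$$x_i=h_i(x,o_i')\quad(i\in[n]),\qquad R(o')=G\,R(x).\tag{7}$$

At an endemic equilibrium, both $x$ and $o'$ therefore lie in $(0,1)^n$.

### C. Log-Odds Coordinates

For $v\in(0,1)$, define

$$\Lambda(v)=\log\frac v{1-v},\qquad \phi(v)=\frac1{\Lambda'(v)}=v(1-v),\qquad S_t(v)=\Lambda^{-1}(\Lambda(v)+t)=\frac{e^tv}{1-v+e^tv}.$$

For vectors, let $D(v,\hat v)=\|\Lambda(v)-\Lambda(\hat v)\|_\infty$. Note that $\Lambda(R(v))=\Sigma\Lambda(v)$ and $\phi(R(v))=\phi(v)$. For $t\ge0$, the functions $\phi$ and $S_t$ are concave and $S_{-t}$ is convex. Jensen's inequality gives

$$G\phi(v)\le\phi(Gv),\qquad GS_t(v)\le S_t(Gv),\qquad GS_{-t}(v)\ge S_{-t}(Gv).\tag{8}$$

In one dimension $D$ is Hilbert's projective metric, and the bound $\kappa$ in the next lemma is an instance of Birkhoff's contraction ratio [13]. We include a direct proof.

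**Lemma 1 (Sensitivity bounds).** Let $a_i\beta_{i1}+b_i\beta_{i2}>0$ and $\ell\in(0,1)$. On $[\ell,1)^n\times(0,1)$, the function $f_i:=\Lambda(h_i)=\log(y_i/d_i)$ satisfies

$$\partial_{x_j}f_i\ge0,\qquad \sum_j\phi(x_j)\,\partial_{x_j}f_i\le2(1-\ell),\qquad 0\le-\phi(\eta)\,\partial_\eta f_i\le\kappa.\tag{9}$$

Consequently, on this set,

$$|f_i(x,\eta)-f_i(\hat x,\hat\eta)|\le2(1-\ell)D(x,\hat x)+\kappa\,|\Lambda(\eta)-\Lambda(\hat\eta)|.\tag{10}$$

*Proof.* On this set $y_i>0$. As a function of $x$, it is a polynomial of degree at most two with nonnegative coefficients. Hence $\partial_{x_j}y_i\ge0$ and $\sum_jx_j\partial_{x_j}y_i\le2y_i$. Since $\phi(x_j)\le(1-\ell)x_j$, the first two claims follow.

Both $d_i$ and $y_i$ are affine in $\eta$. Differentiation gives

$$-\phi(\eta)\,\partial_\eta f_i=\frac{t}{1+t}-\frac{t'}{1+t'},\qquad t=\frac{\gamma_i}{\gamma^{\min}}\frac{\eta}{1-\eta},\quad t'=\frac{y_i(x,1)}{y_i(x,0)}\frac{\eta}{1-\eta}.\tag{11}$$

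Assumption 1 and (1) imply $\mu^2t\le t'\le t$. The expression in (11) is therefore nonnegative and at most

$$\frac{(1-\mu^2)t}{(1+t)(1+\mu^2t)}=\frac{(1-\mu^2)t}{(1+\mu)^2t+(1-\mu t)^2}\le\kappa .$$

Finally, (10) follows from (9) and the mean value theorem in the coordinates $(\Lambda(x),\Lambda(\eta))$, in which the domain is convex. ∎

The condition $a_i\beta_{i1}+b_i\beta_{i2}>0$ holds for all $i$ whenever some $\Sigma$-system has an endemic equilibrium.

## III. Stability of Endemic Equilibria

By (5), the Jacobian of the $\Sigma$-system at an endemic equilibrium $(x,o)$ is

$$J=\begin{bmatrix}\Delta(N-I)&-\Delta K\\ I&-(I+\Sigma L\Sigma)\end{bmatrix}.\tag{12}$$

Here $\Delta=\operatorname{diag}(\delta_i)$, $K=\operatorname{diag}(k_i)$, and

$$\delta_i=d_i+y_i>0,\qquad N_{ij}=\phi(x_i)\,\partial_{x_j}f_i\ge0,\qquad k_i=-\phi(x_i)\,\partial_\eta f_i\ge0,$$

with all functions evaluated at $(x,o_i')$. An equilibrium of a smooth system is locally exponentially stable if and only if its Jacobian is Hurwitz. It is unstable if some eigenvalue has positive real part [14, Corollary 4.3 and Theorem 4.7].

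### A. Local Stability

The off-diagonal blocks of $J$ have opposite signs, so the Metzler-matrix argument of [4] does not apply. We instead eliminate the feedback loop inside each community, which only adds damping, before taking absolute values.

**Lemma 2 (Spectral test).** If $\rho\big((I+KG)N\big)<1$, then $J$ is Hurwitz.

*Proof.* Suppose that $(p,w)$ is an eigenvector of $J$ whose eigenvalue $\lambda$ has $\operatorname{Re}\lambda\ge0$. Put $e_i=\delta_i/(\lambda+\delta_i)$, so that $|e_i|\le1$ and $\operatorname{Re}e_i>0$. The first block row gives

$$p_i=e_i\big([Np]_i-k_iw_i\big).\tag{13}$$

Substitution in the second block row yields

$$(\lambda+1+\bar d_i+e_ik_i)\,w_i=e_i[Np]_i+\sum_j\sigma_i\sigma_j\bar a_{ij}w_j .$$

The coefficient on the left has real part at least $1+\bar d_i$. Taking absolute values gives $(I+L)|w|\le N|p|$, and hence $|w|\le GN|p|$. In particular, $p\ne\mathbf 0$. By (13),

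$$|p|\le N|p|+K|w|\le(I+KG)N|p| .$$

Iterating this inequality gives $p=\mathbf 0$, a contradiction. ∎

**Theorem 1 (Stability and uniqueness above $x_c$).** Let Assumptions 1 and 2 hold.

(i) For every sign matrix $\Sigma$, the $\Sigma$-system has at most one equilibrium with $x\gg x_c\mathbf 1$. The Jacobian at such an equilibrium is Hurwitz.

(ii) Every equilibrium of (3) with $x\gg x_c\mathbf 1$ lies off the switching surfaces and is locally exponentially stable. Two such equilibria with the same opinion signs coincide.

*Proof.* Let $(x,o)$ be an equilibrium of the $\Sigma$-system with $\ell:=\min_ix_i>x_c$. By (7) and (8),

$$G\phi(x)=G\phi(R(x))\le\phi(R(o'))=\phi(o').$$

By (9), $N\phi(x)\le2(1-\ell)\phi(x)$ and $K\phi(o')\le\kappa\phi(x)$. Therefore

$$(I+KG)N\phi(x)\le2(1-\ell)(1+\kappa)\,\phi(x).$$

Since $\phi(x)\gg\mathbf 0$, (2) gives $\rho((I+KG)N)<1$. By Lemma 2, $J$ is Hurwitz.

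Next, let $(x,o)$ and $(\hat x,\hat o)$ be equilibria of the $\Sigma$-system with $x,\hat x\ge\ell\mathbf 1$ for some $\ell>x_c$. Put

$$U=D(x,\hat x),\qquad V=D(o',\hat o'),\qquad \varepsilon=2(1-\ell)U .$$

We claim that $V\le\varepsilon$. Suppose not, and choose $i$ attaining $V$. After exchanging the equilibria if necessary, $\sigma_i\big(\Lambda(o_i')-\Lambda(\hat o_i')\big)=V$. By (7),

$$\sigma_i\big(\Lambda(x_i)-\Lambda(\hat x_i)\big)=\sigma_i\big(f_i(x,o_i')-f_i(x,\hat o_i')\big)+\sigma_i\big(f_i(x,\hat o_i')-f_i(\hat x,\hat o_i')\big).$$

The first term is nonpositive because $f_i$ is nonincreasing in $\eta$. The second is at most $\varepsilon<V$ by (10). Thus $R(x)_i<S_V(R(\hat x)_i)$. Also, $R(o')_j\le S_V(R(\hat o')_j)$ for all $j$, with equality for $j=i$. The $i$th row of (6) and the concavity of $S_V$ now give

$$R(o')_i=\frac{R(x)_i+\sum_j\bar a_{ij}R(o')_j}{1+\bar d_i}<S_V\!\left(\frac{R(\hat x)_i+\sum_j\bar a_{ij}R(\hat o')_j}{1+\bar d_i}\right)=S_V(R(\hat o')_i)=R(o')_i .$$

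This contradiction proves the claim. Applying (10) again, we obtain

$$U\le\varepsilon+\kappa V\le2(1-\ell)(1+\kappa)U .$$

By (2), $U=0$, and then $V=0$. This proves (i).

Finally, an equilibrium $(x,o)$ of (3) is an equilibrium of the $\Phi(o)$-system. If $x\gg x_c\mathbf 1$ and $o_i=0$, then the right-hand side of (4) is at least $x_i-0.5>0$, which is impossible. Hence (3) coincides with the $\Phi(o)$-system near $(x,o)$, and (ii) follows from (i). ∎

Since $x_c\le3/4$, infected fractions above $3/4$ guarantee stability for all parameters. Moreover, $\mu$ does not change when all epidemic rates are multiplied by a common positive factor. The threshold is therefore independent of the relative speed of the epidemic and the opinions.

### B. Sharpness of the Threshold

A *two-hub network* consists of two hubs with $M$ leaves each. The opinion graph is the union of the two unweighted stars. Each community $i$ has a single source of infection $j$, meaning that $a_{ij}=a_i$ and $b_{ijj}=b_i$. The source of a hub is the hub itself, and the source of a leaf is the hub of the other star. The two hubs have the same parameters, as do all leaves.

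**Lemma 3 (Instability on two-hub networks).** Let $s\in(0,1)\setminus\{1/2\}$ satisfy $\psi_i(s,s)=0$ for hubs and leaves. At $z(s)$, suppose that all rows of $N$ have the same sum $\nu$, and let $k_{\rm hub}$ and $k_{\rm leaf}$ be the values of $k_i$. If

$$\nu\,(1+k_{\rm hub}+k_{\rm leaf})>1+k_{\rm leaf},\tag{14}$$

then $z(s)$ is unstable for all sufficiently large $M$.

*Proof.* The numbers $\nu$, $k_{\rm hub}$, and $k_{\rm leaf}$ do not depend on $M$. Consider perturbations that are constant on the leaves of each star and opposite on the two stars. They form an invariant subspace of $J$. In the coordinates $(p_{\rm hub},p_{\rm leaf},w_{\rm hub},w_{\rm leaf})$, the restriction of $J$ is

$$\operatorname{diag}(\delta_{\rm hub},\delta_{\rm leaf},1,1)\begin{bmatrix}\nu-1&0&-k_{\rm hub}&0\\-\nu&-1&0&-k_{\rm leaf}\\1&0&-1-M&M\\0&1&1&-2\end{bmatrix}.\tag{15}$$

The second factor has determinant

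$$(2+k_{\rm leaf})(1+k_{\rm hub}-\nu)-M\big[\nu(1+k_{\rm hub}+k_{\rm leaf})-1-k_{\rm leaf}\big].$$

By (14), this is negative for large $M$. A real $4\times4$ matrix with negative determinant has a positive eigenvalue. ∎

**Proposition 1 (Sharpness).** For every $\mu\in[0,1]$ and every $s<x_c$ sufficiently close to $x_c$, there is a system with this value of $\mu$ and with $\mathcal R_{\max}=0$ for which $z(s)$ is an unstable equilibrium. For $\mu=0$, the network can be chosen undirected.

*Proof.* In all cases, take $A=0$ and $\gamma^{\min}=\beta_2^{\min}=\beta_{i1}=1$. Choose

$$b_i=\frac{d_i(s)}{\phi(s)\tilde\beta_{i2}(s)}.$$

Then $z(s)$ is an equilibrium, and every row of $N$ has sum $\nu=2(1-s)$.

For $\mu=1$, take $n=1$, all rates equal to one, and $0<s<1/2$. Then $K=0$, and $J$ has the eigenvalue $\delta_1(\nu-1)>0$.

For $0<\mu<1$ and $1/2<s<x_c$, take $\beta_1^{\min}=1$ and a two-hub network. Set $\gamma_i=\beta_{i2}=1$ at the leaves. At the hubs, set

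$$\gamma_i=\frac{1-s}{\mu s},\qquad \beta_{i2}=\frac{s}{\mu(1-s)}.$$

Both numbers exceed one because $1/2<s<1/(1+\mu)$. Their product is $\mu^{-2}$, so (1) gives the prescribed $\mu$. At a hub, (11) holds with $t=1/\mu$ and $t'=\mu$. Thus $k_{\rm hub}=\kappa$, while $k_{\rm leaf}=0$. Condition (14) becomes $2(1-s)(1+\kappa)>1$, which holds because $s<x_c$.

For $\mu=0$ and $1/2<s<3/4$, take $\beta_1^{\min}=0$ and the same leaves. At the hubs, set $\gamma_i=\tau^2$ and $\beta_{i2}=\tau$. As $\tau\to\infty$, we have $b_{\rm hub}\to\infty$ and, by (11), $k_{\rm hub}\to1$. Since $2\nu>1$, we can fix $M$ so that the second factor in (15) has negative determinant when $k_{\rm hub}=1$ and $k_{\rm leaf}=0$.

Now symmetrize the network. For each leaf $i$ with source $j$, set

$$b_{ijj}=b_{jij}=b_{jji}=b_{\rm leaf},\qquad b_{jjj}=b_{\rm hub}-2Mb_{\rm leaf}.$$

For large $\tau$ these weights are nonnegative, and the weighted degrees are unchanged. The same subspace remains invariant. The only change in (15) is that the entry $\nu-1$ becomes $\nu(1-2Mb_{\rm leaf}/b_{\rm hub})-1$. By continuity, the determinant is negative for large $\tau$. ∎

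When $\mu<1$, these examples have $\nu<1$, so the epidemic block $\Delta(N-I)$ is Hurwitz. Their instability is caused by the opinion feedback.

## IV. Bistability in the Full State Space

### A. Heterogeneous Networks

Theorem 1 reduces bistability to the existence of an equilibrium above $x_c$. We obtain one by adapting the fixed-point construction of [4].

**Theorem 2 (Bistability).** Let Assumptions 1 and 2 hold, and let $\mathcal R_{\max}<1$. Suppose that there are numbers $x_c<\ell\le u\le1$ such that

$$\psi_i(\ell,u)\ge0\ge\psi_i(u,\ell)\qquad\text{for all } i\in[n].\tag{16}$$

Then, for every opinion graph, system (3) has two locally exponentially stable equilibria: the healthy equilibrium $z^h$, and an endemic equilibrium $(x^*,o^*)$ with $\ell\mathbf 1\le x^*\le u\mathbf 1$ and $o^*\gg\mathbf 0$. The latter is the only equilibrium with $x\gg x_c\mathbf 1$ and $o\ge\mathbf 0$.

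*Proof.* The statement about $z^h$ is [1, Proposition 1]. If $x\in[\ell,u]^n$, then $Gx\in[\ell,u]^n$. By (16) and the monotonicity of $h_i$,

$$\ell\le h_i(\ell\mathbf 1,u)\le h_i(x,[Gx]_i)\le h_i(u\mathbf 1,\ell)\le u .$$

Brouwer's theorem gives $x^*\in[\ell,u]^n$ with $x_i^*=h_i(x^*,[Gx^*]_i)$ for all $i$. Put $o^*=Gx^*-0.5\cdot\mathbf 1$. Since $\ell>1/2$, we have $o^*\gg\mathbf 0$ and $\Phi(o^*)=I$. By (7), $(x^*,o^*)$ is an equilibrium of (3). Theorem 1 gives its stability and uniqueness. ∎

For $u=1$, the second inequality in (16) is automatic, and the first reads

$$(1-\ell)\big(a_i\beta_1^{\min}+b_i\beta_2^{\min}\ell\big)\ge\gamma_i\qquad\text{for all } i\in[n].$$

This is only a lower bound on the degrees, so the network need not be close to a homogeneous one. The examples in Proposition 1 satisfy (16) with $\ell=u=s$. Hence $x_c$ cannot be replaced by a smaller number in Theorem 2 either.

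We next give a nonlocal result. The last step of its proof is a small-gain argument of the kind used for monotone control systems [15].

**Theorem 3 (Convergence for arbitrary initial opinions).** Let Assumptions 1 and 2 hold. Suppose that $0<\ell_0\le\ell<1$, that $\ell>1/(1+\mu)$, and that

$$\psi_i(\ell_0,1)>0,\qquad \psi_i(\ell,1)>0\qquad\text{for all } i\in[n].$$

Then every solution of (3) with $x(0)\ge\ell_0\mathbf 1$ converges exponentially to a point $(\hat x,\hat o)$ with $\hat x\ge\ell\mathbf 1$. There are at most $2^n$ possible limits. Every limit off the switching surfaces is a locally exponentially stable endemic equilibrium of (3).

*Proof.* We first bound the infection from below. Each $\psi_i(\cdot,1)$ is concave, so there is $\alpha>0$ such that

$$\xi\psi_i(\xi,\eta)\ge\xi\psi_i(\xi,1)\ge\alpha\qquad\text{for all } i,\ \xi\in[\ell_0,\ell],\ \eta\in[0,1].$$

With $o(t)$ regarded as a continuous input, (3a) is cooperative, and $\min\{\ell_0+\alpha t,\ell\}\mathbf 1$ is a subsolution. By the comparison principle for cooperative systems [16], $x(t)\ge\ell\mathbf 1$ for all $t\ge T_0:=(\ell-\ell_0)/\alpha$.

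We next show that the switching stops. Let $t\ge T_0$, so that $x_i>1/2$. While $o_i>0$, (4) gives $\dot o_i\ge-(1+\bar d_i)o_i$. Thus an opinion that becomes positive stays positive. Otherwise, $o_i\le0$ on $[T_0,\infty)$. An absolutely continuous function has zero derivative almost everywhere on its zero set, whereas the right-hand side of (4) is positive when $o_i=0$. In this case, therefore, $o_i<0$ almost everywhere on $[T_0,\infty)$. Hence, after some time $T$, $\Phi(o(t))$ equals a constant sign matrix $\Sigma$ almost everywhere, and the solution solves the $\Sigma$-system.

Since $h_i(\ell\mathbf 1,1)>\ell$, the map with components $h_i\big(x,R(GR(x))_i\big)$ sends $[\ell,1]^n$ into itself. By Brouwer's theorem and (7), the $\Sigma$-system has an equilibrium $(\hat x,\hat o)$ with $\hat x\ge\ell\mathbf 1$. Since $\ell>x_c$, Theorem 1(i) shows that this equilibrium is unique and has a Hurwitz Jacobian.

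It remains to prove convergence. In (5) the coefficient $d_i+y_i$ is at least $\gamma^{\min}$. Thus, along the solution,

$$\liminf_{t\to\infty}h_i\le\liminf_{t\to\infty}x_i\le\limsup_{t\to\infty}x_i\le\limsup_{t\to\infty}h_i\le h_i(\mathbf 1,0)<1.\tag{17}$$

In particular, $U:=\limsup_{t\to\infty}D(x(t),\hat x)$ is finite. By (6),

$$R(o'(t))=e^{-(t-T)(I+L)}R(o'(T))+\int_T^te^{-(t-\tau)(I+L)}R(x(\tau))\,d\tau .$$

The kernel is nonnegative and has total integral $G$. Using (7) and (8), we obtain

$$\limsup_{t\to\infty}R(o'(t))\le GS_U(R(\hat x))\le S_U(R(\hat o')),$$

$$\liminf_{t\to\infty}R(o'(t))\ge GS_{-U}(R(\hat x))\ge S_{-U}(R(\hat o')).$$

Therefore $\limsup_{t\to\infty}D(o'(t),\hat o')\le U$. By (10),

$$\limsup_{t\to\infty}\big|\Lambda\big(h_i(x(t),o_i'(t))\big)-\Lambda(\hat x_i)\big|\le\big(2(1-\ell)+\kappa\big)U .$$

Together with (17), this gives $U\le(2(1-\ell)+\kappa)U$. By (2), $U=0$, so the solution converges to $(\hat x,\hat o)$. The convergence is exponential because the Jacobian is Hurwitz.

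The limit depends only on $\Sigma$, which gives the bound $2^n$. If no component of $\hat o$ vanishes, then $\Phi(\hat o)=\Sigma$. The limit is then an equilibrium of (3), and Theorem 1(ii) applies. ∎

### B. Exact Conditions in the Homogeneous Setting

We now return to the setting of [1, Theorem 2], where we can also treat infection levels below $x_c$.

**Assumption 3.** For all $i$, $\gamma_i=\bar\gamma$, $\beta_{iq}=\bar\beta_q$, $a_i=a$, and $b_i=b$.

We drop the index $i$ from $d_i$, $\tilde\beta_{iq}$, and $\psi_i$, and put $g(s)=\psi(s,s)$. On the synchronous set $\{x=\xi\mathbf 1,\ o'=\eta\mathbf 1\}$, the dynamics reduce to $\dot\xi=\xi\psi(\xi,\eta)$, $\dot\eta=\xi-\eta$. The result in [1] assumes that

$$a\bar\beta_1<\gamma^{\min},\qquad g(\hat s)>0\ \text{ for some }\hat s\in(0,1).\tag{18}$$

It further assumes that $g$ has exactly two simple roots $s_-<s_+$ in $(0,1)$ and that $s_+\partial_\xi\psi(s_+,s_+)<1$. It concludes that $z^h$ and $z(s_+)$ are locally exponentially stable, and $z(s_-)$ is unstable, relative to the synchronous set. The hypothesis on the roots is automatic.

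**Lemma 4 (Roots of $g$).** Under Assumptions 1–3 and (18), $g$ has exactly two roots $s_-<s_+$ in $(0,1)$, and $g'(s_-)>0>g'(s_+)$.

*Proof.* Since $g(0)<0<g(\hat s)$ and $g(1)<0$, there are roots in $(0,\hat s)$ and in $(\hat s,1)$. The polynomial $g$ has degree at most three, with cubic coefficient $b(\bar\beta_2-\beta_2^{\min})\ge0$. If this coefficient is positive, then $g(1)<0$ gives a third root in $(1,\infty)$. Otherwise $g$ is quadratic. In both cases all roots have been found and are simple, and the signs of $g'$ follow. ∎

Under (18), $\mathcal R_{\max}<1$, so $z^h$ is locally exponentially stable. The equilibrium $z(s_-)$ is unstable because it is a saddle of the reduced system [1]. It remains to study $z(s_+)$. Define

$$m=s_+\partial_\xi\psi(s_+,s_+),\qquad c=-s_+\partial_\eta\psi(s_+,s_+),\qquad \delta=\frac{d(s_+)}{1-s_+},$$

$$W_{ij}=(1-s_+)\Big(\tilde\beta_1(s_+)\,a_{ij}+s_+\tilde\beta_2(s_+)\sum_k(b_{ijk}+b_{ikj})\Big).$$

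The scalars $m$, $c$, and $\delta$ depend only on the rates and on $a$ and $b$.

**Theorem 4 (Exact stability conditions).** Let Assumptions 1–3 and (18) hold, and suppose that $s_+\ne1/2$.

(i) On a given undirected network, $z(s_+)$ is locally exponentially stable if and only if

$$m<1\qquad\text{and}\qquad Q:=\delta I-W+c\,(I+L)^{-1}\succ0 .$$

It is unstable if $m>1$ or if $Q$ has a negative eigenvalue.

(ii) Fix the rates, $a$, and $b$. Then $z(s_+)$ is locally exponentially stable for every $n$, every undirected network with these degrees, and every opinion graph if and only if $m\le0$.

(iii) Fix the rates, $a$, and $b$. Then $z(s_+)$ is locally exponentially stable for every $n$, every possibly directed network with these degrees, and every opinion graph if and only if

$$m\le-\frac{\delta c}{\delta+2c}.\tag{19}$$

If the condition in (ii) or (iii) fails, then $z(s_+)$ is unstable for some member of the corresponding class.

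*Proof.* Near $z(s_+)$, the matrix $\Phi(o)$ is constant and equals $I$ or $-I$. In (12) we have $\Delta=\delta I$, $\delta N=W$, and $\delta K=cI$. Moreover,

$$W\ge0,\qquad W\mathbf 1=(m+\delta)\mathbf 1,\qquad c\ge0,\qquad m-c=s_+g'(s_+)<0 .$$

The eigenvalue equations are

$$(\lambda+\delta)p=Wp-cw,\qquad \big((\lambda+1)I+L\big)w=p.\tag{20}$$

Thus a number $\lambda$ with $\operatorname{Re}\lambda\ge0$ is an eigenvalue of $J$ if and only if

$$Q(\lambda):=(\lambda+\delta)I-W+c\big((\lambda+1)I+L\big)^{-1}$$

is singular.

*(i)* On synchronous perturbations, $J$ acts as a $2\times2$ matrix with trace $m-1$. Hence $m<1$ is necessary, and $m>1$ implies instability. Since the network is undirected, $W$ is symmetric. For real $\lambda\ge0$, the matrix $Q(\lambda)$ is then symmetric, and it is positive definite for large $\lambda$. If $Q=Q(0)$ is not positive definite, the least eigenvalue of $Q(\lambda)$ vanishes at some $\lambda\ge0$. This $\lambda$ is positive if $Q$ has a negative eigenvalue.

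Conversely, let $m<1$ and $Q\succ0$. Suppose that $Q(\lambda)p=\mathbf 0$, where $\operatorname{Re}\lambda\ge0$ and $\|p\|_2=1$. Let $\omega_j\ge1$ be the eigenvalues of $I+L$. Let $\pi_j$ be the squared moduli of the coordinates of $p$ in a corresponding orthonormal eigenbasis. The largest eigenvalue of $W$ is $m+\delta$, so

$$\lambda+c\sum_j\frac{\pi_j}{\lambda+\omega_j}=\theta,\qquad\text{where }\ \theta:=p^*(W-\delta I)p\le m<1.\tag{21}$$

If $\lambda$ is not real, the imaginary part of (21) gives $c\sum_j\pi_j|\lambda+\omega_j|^{-2}=1$. The real part then gives

$$\theta=\operatorname{Re}\lambda+c\sum_j\frac{\pi_j(\operatorname{Re}\lambda+\omega_j)}{|\lambda+\omega_j|^2}\ge1,$$

a contradiction. If $\lambda$ is real, multiply (21) by $\lambda+1$ and use $(\lambda+1)/(\lambda+\omega_j)\ge1/\omega_j$. This gives

$$0\ge\lambda(\lambda+1-\theta)-\theta+c\sum_j\frac{\pi_j}{\omega_j}\ge p^*Qp>0,$$

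again a contradiction. Hence $J$ is Hurwitz.

*(ii)* Write $Q=\big((m+\delta)I-W\big)+(cG-mI)$. The first term is positive semidefinite. If $m\le0$, the second is positive definite, because $m<c$ excludes $m=c=0$. Part (i) then gives stability.

If $m>0$, take $n=2$, $a_{ii}=a$, $b_{iii}=b$, and one opinion edge of weight $\tau$. Then $Q$ has the eigenvalue $c/(1+2\tau)-m$, which is negative for large $\tau$.

*(iii)* Since $\|W\|_\infty=m+\delta$, condition (19) is equivalent to

$$\|W\|_\infty\le\frac{\delta(\delta+c)}{\delta+2c}.\tag{22}$$

Assume (22), and suppose that (20) has a nonzero solution with $\operatorname{Re}\lambda\ge0$. Then $p\ne\mathbf 0$. Put $r=|\lambda+\delta|\ge\delta$ and $\zeta=\lambda+1+c/(\lambda+\delta)$, so that $\operatorname{Re}\zeta\ge1+c\delta/r^2$.

For any complex vector $v$, considering a component of largest modulus shows that $\|(\zeta I+L)v\|_\infty\ge(\operatorname{Re}\zeta)\|v\|_\infty$. Thus $\|(\zeta I+L)^{-1}\|_\infty\le1/\operatorname{Re}\zeta$. From (20), $(\zeta I+L)w=Wp/(\lambda+\delta)$, and hence

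$$p=\frac{(I-Z)Wp}{\lambda+\delta},\qquad Z:=\frac{c}{\lambda+\delta}(\zeta I+L)^{-1}.$$

Taking norms gives

$$1\le\frac{\|I-Z\|_\infty}{r}\|W\|_\infty\le\Big(\frac1r+\frac{c}{r^2+c\delta}\Big)\|W\|_\infty\le\frac{\delta+2c}{\delta(\delta+c)}\|W\|_\infty\le1 .$$

All four inequalities must therefore be equalities. If $c=0$, the last is strict because $m<0$. If $\lambda\ne0$, the third is strict because $r>\delta$. If $c>0$ and $\lambda=0$, then $Z\succ0$, so $|1-Z_{ii}|<1+Z_{ii}$ for every $i$, and the second is strict. Each case is contradictory, so $J$ is Hurwitz.

If (22) fails, take a two-hub network with the given rates and degrees. Then $\nu=(m+\delta)/\delta$ and $k_{\rm hub}=k_{\rm leaf}=c/\delta$. The failure of (22) is exactly (14), so Lemma 3 gives instability. ∎

The proof of (i) uses the skew-gradient structure familiar from activator–inhibitor systems [17]. It does not require $W$ and $L$ to commute, in contrast to mode-by-mode reductions such as those in [12, Section 2.2.2].

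**Corollary 1 (Thresholds independent of the rates).** Under Assumptions 1–3 and (18), $z(s_+)$ is locally exponentially stable on every undirected network if $s_+>1/2$, and on every network if $s_+\ge2/3$. Neither constant can be lowered.

*Proof.* By (9), $m+\delta\le2(1-s_+)\delta$ and $c\le\delta$. Thus $s_+>1/2$ gives $m<0$. The right-hand side of (22) is at least $2\delta/3$, so $s_+\ge2/3$ gives (22).

For sharpness, fix $s\in(0,1)\setminus\{1/2\}$. Take $a=\beta_2^{\min}=0$ and $\gamma^{\min}=\bar\beta_2=1$, and choose $b$ so that $g(s)=0$. At this root, $(m+\delta)/\delta=2(1-s)$. By (11), $c/\delta\to1$ as $\bar\gamma\to\infty$. For large $\bar\gamma$ we therefore have $m<c$, that is, $g'(s)<0$. Hence (18) holds and $s=s_+$. If $s<1/2$, then $m>0$. If $s<2/3$, then (22) fails for large $\bar\gamma$. ∎

## V. Examples

We first revisit the bistable example of [1]. Its parameters are $\gamma^{\min}=1$, $\bar\gamma=1.1$, $\beta_1^{\min}=0.28$, $\bar\beta_1=0.35$, $\beta_2^{\min}=0.4$, $\bar\beta_2=0.8$, $a=2$, and $b=5$. They give

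$$s_+\approx0.511,\qquad \delta\approx2.151,\qquad c\approx0.342,\qquad m\approx-0.356<-0.259\approx-\frac{\delta c}{\delta+2c}.$$

By Theorem 4(iii), this example is bistable in the full state space, for every network with these degrees and every opinion graph.

Next, keep the minimal rates, and allow arbitrary $\gamma_i\in[1,1.1]$, $\beta_{i1}\in[0.28,0.35]$, and $\beta_{i2}\in[0.4,0.8]$. Then $\mu^2\ge5/11$, so $x_c\le1/(1+\mu)<0.6$. Take any network with $\rho(A)<1/0.35$ and $b_i\ge12$ for all $i$. Then $\mathcal R_{\max}<1$, and

$$\psi_i(\xi,1)\ge-1.1+4.8\,\xi(1-\xi)>0\qquad\text{for }\xi\in[0.4,0.6].$$

Theorem 2 gives bistability. By Theorem 3, every solution with $x(0)\ge0.4\cdot\mathbf 1$ converges, and all its limiting infected fractions are at least $0.6$.

Finally, we show that stability on the synchronous set need not extend off it, even on a connected simplicial complex. Place $n=20$ communities on a ring, and set $b_{ijk}=1$ for all orderings of three consecutive communities, so that $b=6$. Take $\bar\gamma=\gamma^{\min}=1$, $\bar\beta_1=\beta_1^{\min}=\beta_2^{\min}=0$, and $\bar\beta_2=125/108$. Then $g(s)=-1+\frac{125}{18}s(1-s)^2$, and

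$$s_+=\tfrac25,\qquad m=\tfrac13,\qquad c=\tfrac23,\qquad \delta=\tfrac53 .$$

All hypotheses of [1, Theorem 2] hold. The matrix $W$ is circulant, with entries $2/3$ at distance one and $1/3$ at distance two. If the opinion graph has no edges, then $Q=\frac73I-W\succ0$, and $z(s_+)$ is stable. If the opinion graph is complete with unit weights, then $Q$ has the eigenvalue

$$\tfrac53-\tfrac43\cos\tfrac{\pi}{10}-\tfrac23\cos\tfrac{\pi}{5}+\tfrac2{63}\approx-0.109,$$

and $z(s_+)$ is unstable by Theorem 4(i). The reduced dynamics are the same in both cases.

## VI. Conclusion

We proved that equilibria of the HOI-SIOS model with all infected fractions above $(3-\mu)/4$ are locally exponentially stable on every network, and that this threshold is sharp. This gives an explicit sufficient condition for bistability in the full state space without homogeneity. In the homogeneous setting with $s_+\ne1/2$, we found exact stability conditions for each undirected network, for all undirected networks, and for all networks.

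Several questions remain open. We do not know whether the level $1/(1+\mu)$ in Theorem 3 can be lowered to $x_c$. We have not treated the case $s_+=1/2$, or the existence of an intermediate unstable equilibrium in heterogeneous networks.
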